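\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\huge A Short Proof of Asymptotic Normality for Normalized Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent ``Normalized random Fourier features (NRFF)'' estimate the radial basis function (RBF) kernel by the cosine of the angle between two random feature vectors. Li (2016) showed that this estimator is asymptotically normal, with a smaller variance than the unnormalized one. His argument uses a family of triple integrals, a stochastic expansion of the estimator, and the mixed fourth moments of the features.

\vspace{0.08in}

\noindent We prove the same theorem without these three steps. The cosines of the sum and of the difference of the two random angles are independent, and one algebraic identity in these cosines gives the limiting variance as $(1-K^2)^2(1+K^2/4)$, where $K$ is the kernel value. Completing a square takes care of the normalization. The only limit theorems needed are the scalar central limit theorem and Slutsky's theorem.

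\vspace{0.08in}

\noindent As by-products, the result extends to every continuous shift-invariant kernel, and the asymptotic formula gives the variance with $k$ samples up to $O(1/k^2)$.
\end{abstract}

\section{Introduction}

Random features allow a linear learning algorithm to imitate a nonlinear kernel method. The number of features needed depends on the variance with which they estimate the kernel, so it is useful to have a transparent derivation of that variance. This paper gives one for the main theorem of Li~\cite[Theorem 3]{Li16}.

\subsection{Random Fourier Features (RFF) and Their Normalization}

Let $u,v\in\mathbb{R}^D$ be unit vectors with inner product $\rho\in[-1,1]$. For $\gamma>0$, write
\begin{align}\notag
K = e^{-\gamma(1-\rho)}
\end{align}
for their RBF kernel. Projecting $u$ and $v$ on one standard Gaussian vector gives a jointly normal pair $(x,y)$ with $N(0,1)$ marginals and correlation $\rho$. With an independent phase $w\sim uniform(0,2\pi)$, the features of Rahimi and Recht~\cite{RR07} are
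\begin{align}\label{eqn_XY}
X=\sqrt{2}\cos\alpha,\quad Y=\sqrt{2}\cos\beta,\qquad\text{where }\ \alpha=\sqrt{\gamma}\,x+w,\quad \beta=\sqrt{\gamma}\,y+w.
\end{align}
A subscript $j=1,\dots,k$ will denote iid copies. RFF estimates $K$ by $\frac1k\sum_j X_jY_j$, whereas NRFF uses
\begin{align}\notag
Z_k=\frac{\sum_{j=1}^k X_jY_j}{\sqrt{\sum_{j=1}^k X_j^2}\sqrt{\sum_{j=1}^k Y_j^2}}.
\end{align}
The denominator is almost surely positive, because $w$ has a density.

\subsection{Earlier Proofs and the Present Simplification}

The proof in~\cite{Li16} first evaluates $E[\cos(c_1x+b_1w)\cos(c_2y+b_2w)]$ by integrating over $(x,y,w)$. It then expands $Z_k$ up to $O_P(1/k)$, which leads to the variable
\begin{align}\label{eqn_W}
W = XY-K\,\frac{X^2+Y^2}{2}.
\end{align}
Finally, it multiplies out $W^2$ and collects $E(X^4)$, $E(X^3Y)$, $E(X^2Y^2)$ and their mirror images. We also work with $W$, which is the classical influence function of a correlation coefficient~\cite{DGK75}.

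The closest work in method is that of Sutherland and Schneider~\cite{SS15}. For the unnormalized estimator, they write $XY=\cos(\alpha-\beta)+\cos(\alpha+\beta)$ and obtain its variance with no explicit integration. Our proof of Theorem~\ref{thm_RFF} is essentially their calculation. The fact that a uniform phase absorbs an independent shift is standard; its consequence for the law of a single feature is recorded in~\cite[Section 2]{LL21}.

The shortest earlier route to the NRFF theorem that we know of is to use the trigonometry of~\cite{SS15} inside the proof of~\cite{Li16}. This removes the integrals, but it leaves the expansion of $Z_k$ and the fourth-moment calculation. Our contribution is to replace each of these by one exact identity, (\ref{eqn_square}) and (\ref{eqn_split}) respectively. The key point is that the normalizing term $(X^2+Y^2)/2$ is a function of the same two cosines as $XY$, and that these cosines are independent.

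\section{Variances of RFF and Normalized RFF (NRFF)}\label{sec_main}

The unnormalized estimator serves as the baseline.

\begin{theorem}[\cite{RR07,SS15}]\label{thm_RFF}
The features (\ref{eqn_XY}) satisfy $E(XY)=K$ and
\begin{align}\notag
Var(XY)=V_{\rho,\gamma}=\frac12+\frac12\left(1-K^2\right)^2.
\end{align}
\end{theorem}

The next result is the main theorem. The first expression in (\ref{eqn_Vn}) is the one given in~\cite{Li16}, and the second is the one our proof produces.

\begin{theorem}[\cite{Li16}]\label{thm_NRFF}
For every $\gamma>0$ and $\rho\in[-1,1]$,
\begin{align}\notag
\sqrt{k}\,(Z_k-K)\overset{D}{\Longrightarrow}N\left(0,V_{n,\rho,\gamma}\right)\qquad\text{as } k\to\infty,
\end{align}
where
\begin{align}\label{eqn_Vn}
V_{n,\rho,\gamma}=V_{\rho,\gamma}-\frac14K^2\left(3-K^4\right)=\left(1-K^2\right)^2\left(1+\frac{K^2}{4}\right).
\end{align}
\end{theorem}

The two expressions agree, since both equal $1-\frac74K^2+\frac12K^4+\frac14K^6$. At $\rho=1$, the limit $N(0,0)$ means the point mass at zero.

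The first expression shows that normalization helps. The second permits a comparison with the other common feature map, which stores a sine and a cosine for each of $k/2$ projections and has variance $(1-K^2)^2/k$~\cite{SS15}. With half as many projections, NRFF asymptotically comes within a factor $1+K^2/4\le 5/4$ of that variance.

\vspace{0.2in}

\noindent\textbf{Proof of Theorem~\ref{thm_RFF}}: \ Put
\begin{align}\notag
C=\cos(\alpha-\beta),\qquad S=\cos(\alpha+\beta).
\end{align}
Given $(x,y)$, the value of $C$ is fixed, while $\alpha+\beta=\sqrt{\gamma}(x+y)+2w$ is uniform modulo $2\pi$. Hence
\begin{align}\label{eqn_S}
S\text{ is independent of }C,\qquad E(S)=0,\qquad E(S^2)=\frac12.
\end{align}
Since $\alpha-\beta\sim N(0,2\gamma(1-\rho))$, the normal characteristic function gives $E\cos(t(\alpha-\beta))=K^{t^2}$. Taking $t=1$ and $t=2$,
\begin{align}\label{eqn_C}
E(C)=K,\qquad Var(C)=\frac{1+K^4}{2}-K^2=\frac12\left(1-K^2\right)^2.
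\end{align}
The theorem follows from $XY=C+S$. $\hfill\Box$

\vspace{0.2in}

\noindent\textbf{Proof of Theorem~\ref{thm_NRFF}}: \ Along with $XY=C+S$, we have
\begin{align}\notag
\frac{X^2+Y^2}{2}=1+\frac{\cos2\alpha+\cos2\beta}{2}=1+CS.
\end{align}
The variable (\ref{eqn_W}) is therefore
\begin{align}\label{eqn_split}
W=C+S-K(1+CS)=(C-K)(1-KS)+\left(1-K^2\right)S.
\end{align}
The two terms on the right have mean zero and are orthogonal, because $C-K$ and $S$ are centered and independent. So $E(W)=0$ and, by (\ref{eqn_S}) and (\ref{eqn_C}),
\begin{align}\label{eqn_VarW}
E(W^2)=Var(C)\left(1+\frac{K^2}{2}\right)+\frac12\left(1-K^2\right)^2=\left(1-K^2\right)^2\left(1+\frac{K^2}{4}\right).
\end{align}

Now let $a=\big(\frac1k\sum_j X_j^2\big)^{1/2}$ and $b=\big(\frac1k\sum_j Y_j^2\big)^{1/2}$, so that $abZ_k=\frac1k\sum_jX_jY_j$. Subtracting $Kab=\frac K2(a^2+b^2)-\frac K2(a-b)^2$ gives
\begin{align}\label{eqn_square}
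ab\,(Z_k-K)=\frac1k\sum_{j=1}^kW_j+\frac K2(a-b)^2.
\end{align}
The angle $2\alpha$ is also uniform modulo $2\pi$, so $X^2-1=\cos2\alpha$ has mean $0$ and variance $\frac12$. As $a\ge0$,
\begin{align}\notag
E(a-1)^2\le E\left(a^2-1\right)^2=\frac1{2k},
\end{align}
and likewise for $b$. In particular $E(a-b)^2\le2/k$. By Markov's inequality, $ab\to1$ and $\sqrt{k}\,(a-b)^2\to0$ in probability. Multiply (\ref{eqn_square}) by $\sqrt{k}$. The central limit theorem gives $k^{-1/2}\sum_jW_j\overset{D}{\Longrightarrow}N(0,E(W^2))$, and by Slutsky's theorem $\sqrt{k}\,(Z_k-K)$ has the same limit. $\hfill\Box$

\section{An Extension to Other Kernels and Finite Sample Sizes}

The proof of the main theorem is complete, and this section records what else it yields. Normality of $(x,y)$ entered only through (\ref{eqn_C}), so the pair may have any law. By Bochner's theorem, a continuous real positive definite kernel $\kappa(u-v)$ with $\kappa(0)=1$ equals $E\cos\langle r,u-v\rangle$ for some random vector $r$ (see~\cite{RR07}). All such kernels are thus covered by taking $\gamma=1$, $x=\langle r,u\rangle$ and $y=\langle r,v\rangle$.

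It is also remarked in~\cite{Li16} that $Var(Z_k)=V_{n,\rho,\gamma}/k+O(1/k^2)$. Convergence in distribution does not imply this, but it can be derived from (\ref{eqn_square}).

\begin{theorem}\label{thm_general}
In (\ref{eqn_XY}), let $(x,y)$ be any pair of real random variables independent of $w$. Redefine $K=E(C)$, where $C=\cos(\alpha-\beta)$, and set
\begin{align}\notag
V_n=Var(C)\left(1+\frac{K^2}{2}\right)+\frac12\left(1-K^2\right)^2.
\end{align}
Then $\sqrt{k}\,(Z_k-K)\overset{D}{\Longrightarrow}N(0,V_n)$ and $V_n\le Var(XY)-K^2/2$. Moreover, with absolute implied constants,
\begin{align}\label{eqn_moments}
E(Z_k)=K+O\left(\frac1k\right),\qquad Var(Z_k)=\frac{V_n}{k}+O\left(\frac1{k^2}\right).
\end{align}
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm_general}}: \ For the limit law, repeat the argument of Section~\ref{sec_main}, omitting (\ref{eqn_C}) and the last equality in (\ref{eqn_VarW}). Since $Var(XY)=Var(C)+\frac12$,
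\begin{align}\notag
Var(XY)-V_n=\frac{K^2}{2}\left(2-E(C^2)\right)\ge\frac{K^2}{2}.
\end{align}

For (\ref{eqn_moments}), write $R=O_*(k^{-s})$ if $(E|R|^p)^{1/p}\le c_pk^{-s}$ for every $1\le p<\infty$, with $c_p$ depending only on $p$. By the Cauchy--Schwarz inequality, these orders multiply. The quantities
\begin{align}\notag
\bar W=\frac1k\sum_{j=1}^kW_j,\qquad U=\frac{a^2+b^2}{2}-1,\qquad T=\frac{a^2-b^2}{2}
\end{align}
are averages of centered iid variables bounded by $4$, so each is $O_*(k^{-1/2})$. (Expand an even power; every term in which some index occurs only once has mean zero.) As $|a-1|$ and $|b-1|$ are at most $|U|+|T|$,
\begin{align}\notag
a-b=T-\frac{(a-1)^2-(b-1)^2}{2}=T+O_*(k^{-1}).
\end{align}
Let $\Delta=Z_k-K$. Substituting $ab=1+U-\frac12(a-b)^2$ in (\ref{eqn_square}) gives
\begin{align}\notag
\Delta=\bar W-U\Delta+\frac12(K+\Delta)(a-b)^2.
\end{align}
We use this equation three times. Since $|\Delta|\le2$, it gives $\Delta=O_*(k^{-1/2})$. It then gives $\Delta=\bar W+O_*(k^{-1})$, whence $E(\Delta)=O(1/k)$. Finally it gives
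\begin{align}\notag
\Delta=\bar W-U\bar W+\frac K2T^2+O_*(k^{-3/2}),
\end{align}
and therefore
\begin{align}\notag
E(\Delta^2)=\frac{V_n}{k}-2E(U\bar W^2)+K\,E(T^2\bar W)+O(k^{-2}).
\end{align}
In a product of three centered averages, only the $k$ terms with three equal indices can have nonzero mean. Both expectations on the right are thus $O(k^{-2})$. Subtracting $(E\Delta)^2=O(k^{-2})$ proves (\ref{eqn_moments}). $\hfill\Box$

\section{Conclusion}

The limiting behavior of NRFF is determined by two independent cosines, one carrying the kernel value and the other carrying the noise of the random phase. Their means and variances are all that is needed to compute the variance in Li's theorem. The same argument shows that, for every continuous shift-invariant kernel with $\kappa(0)=1$, normalizing the random-phase features lowers the asymptotic variance by at least $K^2/2$.

\end{document}
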